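\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[comma,sort,compress]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}

\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\bbt}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathbb P}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\dv}{{\mathsf D}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\hs}{{\rm HS}}
\newcommand{\tr}{{\rm tr}}
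\newcommand{\Sine}{{\rm Sine}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}

\title[Failure of bulk universality]{An exact criterion for the failure of bulk
universality for Wigner matrices with stationary Gaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the local eigenvalue statistics of a real symmetric matrix whose upper
triangle is taken from a stationary Gaussian field. The covariance function is
assumed to be symmetric and to have a finite first absolute moment. The spectral
density may vanish, and its positivity set defines a graph on the frequencies.
We prove that the statistics at a bulk energy are those of the GOE if and only
if exactly one component of this graph contributes to that energy. It follows
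that a bound $e^{-\omega(j)}$ on the correlations at distance $j$, with $\omega$
non-decreasing and at least $4\log(1+j)$, forces universality exactly when
$\sum\omega(j)/j^2=\infty$. In particular, stretched exponential decay does not
force it. We also give a field for which, for most energies in the bulk, some
subsequential local limit is not a finite superposition of independent Poisson
or classical sine processes, even with multiplicities.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The semicircle law of \citet{wig58} does not survive dependence among the
entries. \citet{AZ} found the limiting spectral distribution (henceforth LSD)
under finite range dependence, and \citet{CHS} found it when the upper triangle
is taken from a stationary Gaussian field with summable covariances. It is
described by a functional equation involving the spectral density of the field.
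These results were extended by \citet{BMP}, \citet{CHS2} and \citet{PP}.

On the scale of the spacing between eigenvalues, the known results point the
other way. The bulk statistics are those of the Gaussian orthogonal ensemble
(henceforth GOE) for translation invariant Gaussian matrices with periodic
boundary conditions \citep{AEK16}, for finite range dependence \citep{Che}, and
for general decaying correlations \citep{AEK19,EKS}. In the real symmetric case,
each of these works assumes that the covariance dominates a multiple of that of
the GOE. For a stationary field this says that the spectral density is bounded
away from zero. \citet{EKS} regard the condition as a technical one, and the
model of \citet{CHS} does not impose it. This article determines when
universality holds without it.

\subsection*{Motivation}
In each example below, $(Z_{i,j}:i,j\in\bbz)$ is a centered stationary Gaussian
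field, and $A_n$ is the $n\times n$ matrix with entries $Z_{i\wedge j,i\vee j}$.
We ask whether the eigenvalues of $A_n/\sqrt n$ look locally like those of the
GOE. Write $\bbt:=\bbr/\bbz$, and let $\hat r$ denote the Fourier coefficients
of a function $r$ on $\bbt$.

\noindent{\bf Example 1.} For $N\ge1$ and i.i.d.\ standard Gaussian
$\epsilon_{i,j}$, let
\[
Z_{i,j}:=(N+1)^{-1}\sum_{k,l=0}^N\epsilon_{i+k,j+l}\,.
\]
Up to normalization, this is Example 2 of \citet{CHS}. Its spectral density has
zeros.

\noindent{\bf Example 2.} Fix $k\ge2$ and a smooth even probability density $r$
supported in $(-\frac1{2k},\frac1{2k})$. Let $Y^0,\ldots,Y^{k-1}$ be independent
centered stationary Gaussian fields with covariance function
$\hat r(u)\hat r(v)$. Put $Z_{i,j}:=Y^l_{i,j}$, where $l\equiv i-j$ modulo $k$.
For $k=2$, two independent fields fill the two colors of a checkerboard.

\noindent{\bf Example 3.} Fix a smooth even probability density $r$ supported in
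$[-1,1]$. For $0<\delta\le1/32$, view $r_\delta(x):=\delta^{-1}r(x/\delta)$ as a
function on $\bbt$, and let
\[
\E[Z_{0,0}Z_{-u,v}]=\hat r_\delta(u)\hat r_\delta(v)\cos\bigl(\pi(u+v)/2\bigr)\,.
\]

In all three examples the correlations decay faster than any power. We shall
see that Example 1 has GOE statistics throughout the bulk, while Examples 2 and 3
have them nowhere in the bulk.

\subsection*{Outline of our contribution}
We assume throughout that the covariance function is symmetric and has a finite
first absolute moment. The spectral density splits the frequencies into
components, of which a finite number $\kappa(E)$ contribute to a bulk energy $E$.
Theorem \ref{t.main}, stated in Section \ref{sec:main}, shows that the variance
of a linear statistic of any local limit at $E$ tends, at large scales, to
$\kappa(E)$ times its GOE value. It also shows that GOE statistics hold if and
only if $\kappa(E)=1$. Sections \ref{sec:eq} and \ref{sec:res} contain the
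deterministic and the probabilistic estimates, and Section \ref{sec:proof}
contains the proof. In Section \ref{sec:example}, Theorem \ref{t.decay} finds
the exact rate of decay of correlations which forces universality. The rate
$e^{-j/\log j}$ at distance $j$ is enough, and $e^{-j/\log^2j}$ is not.

One might expect that when universality fails, the local statistics are those of
a direct sum of classical ensembles. Theorem \ref{t.pair} in Section
\ref{sec:pair} shows that this is false in general. In Example 3 with $\delta$
small, for most energies and along a subsequence, the eigenvalues largely bind
into pairs without all becoming double. Intermediate statistics are familiar
from models with a weakly broken symmetry \citep{RP,BTU,EZ}, where the strength
of the symmetry breaking is tuned with the size of the matrix. Here nothing is
tuned, since all the $A_n$ are corners of one stationary field.

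\section{The main result}\label{sec:main}

Let $(Z_{i,j}:i,j\in\bbz)$ be a centered stationary Gaussian field with variance
one. Set
\[
A_n:=((Z_{i\wedge j,i\vee j}))_{1\le i,j\le n}\,,\qquad
R(u,v):=\E[Z_{0,0}Z_{-u,v}]\,.
\]
We make two assumptions. The first is that of \citet{CHS}, and the second
strengthens their summability condition by one moment.

\noindent{\bf Assumption 1:} $R(u,v)=R(v,u)$ for all $u,v\in\bbz$.

\noindent{\bf Assumption 2:} $\sum_{u,v}(1+|u|+|v|)|R(u,v)|<\infty$.

With $\chi_k(x):=e^{2\pi ikx}$, define
\[
f(x,y):=\sum_{u,v}R(u,v)\chi_u(x)\chi_v(y)\,,\qquad
(Sb)(x):=\int_\bbt f(x,y)b(y)\,dy\,.
\]
Up to a reflection of one variable, $f$ is the spectral density. It is
non-negative, symmetric and $C^1$, and $f(-x,-y)=f(x,y)$. Let $\Omega$ be the set
of $x\in\bbt$ for which $f(x,\cdot)\not\equiv0$. Join $x,y\in\Omega$ by an edge
if $f(x,y)>0$. The connected components of this graph will be called the
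\emph{components} of $f$. They are disjoint open subsets of $\bbt$, and need not
be arcs.

For $\Im z>0$ there is a unique $m=m(z)\in C(\bbt)$ with $\Im m>0$ and
\begin{equation}\label{qve}
1+(z+Sm)m=0\,.
\end{equation}
It is analytic in $z$, and $|m|\le1/\Im z$; see \citet[Theorem 2.1]{QVE}. By
uniqueness it is an even function on $\bbt$. By \citet[Theorem 6.1]{CHS}, the
LSD $\mu$ of $A_n/\sqrt n$ satisfies
$\int(\lambda-z)^{-1}\mu(d\lambda)=\int_\bbt m(z)$.

Call $E\in\bbr$ \emph{regular} if $m$ extends analytically to a neighborhood of
$E$ and $1-m(E)^2S$ is invertible on $C(\bbt)$. The \emph{bulk} $\cB$ is the open
set of regular $E$ for which $\rho(E):=\pi^{-1}\int\Im m(E)>0$. By Lemma
\ref{l.bulk}, it carries all the mass of $\mu$ outside the origin. For
$E\in\cB$, define
\[
\kappa(E):=\#\{\text{components of $f$ on which }\Im m(E)\not\equiv0\}\,.
\]
Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A_n/\sqrt n$, and put
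\[
\Xi_n:=\sum_{j=1}^n\delta_{n(\lambda_j-E)}\,.
\]
A \emph{local limit} at $E$ is a limit in law of $\Xi_n$ along a subsequence,
for the vague topology. The bulk limits of the Gaussian orthogonal, unitary and
symplectic ensembles, scaled to any constant intensity, are called $\Sine_1$,
$\Sine_2$ and $\Sine_4$ processes.

\begin{theorem}\label{t.main}
Let Assumptions 1 and 2 hold, and let $E\in\cB$. Then $1\le\kappa(E)<\infty$, the
sequence $(\Xi_n)$ is tight, and every local limit $\Xi$ satisfies
\begin{equation}\label{var}
\Var\left(\int\frac{L^2}{x^2+L^2}\,\Xi(dx)\right)=\frac{\kappa(E)}4+O(1/L)\,,
\qquad L\ge1\,.
\end{equation}
If $\kappa(E)=1$, then $\Xi_n$ converges to the $\Sine_1$ process of intensity
$\rho(E)$, both in law and in the sense of vague convergence of all correlation
measures. If $\kappa(E)\ge2$, then no local limit at $E$ is a $\Sine_1$ process.
\end{theorem}

\begin{remark}
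For $\kappa(E)\ge2$ we do not prove that the local limit is unique, and we do
not give its law.
\end{remark}

Here is an outline of the proof. The periodic analogue of $A_n$ is block
diagonal in the Fourier basis, with one block for each component. The covariance
of $A_n/\sqrt n$ differs from the periodic one near the diagonal and near the
boundary. The discrepancy is of order one in total, so it cannot be ignored on
the scale $1/n$. We show that it mixes the blocks only to order $1/L$ on the
scale $L/n$. For this we need resolvent estimates with no lower bound on $f$, and
with no loss of a power of $n$ or of $\log n$. They lead to \eqref{var}. When
$\kappa(E)=1$, the same estimates show that a deterministic matrix acts almost as
a scalar on the eigenvectors near $E$. A small part of $A_n$ can then be
exchanged for a GOE matrix, and the theorem of \citet{LSY} applies.

Several of the tools are borrowed. The analysis of \eqref{qve} follows
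\citet{QVE}. The moment estimate for the self-consistent equation is in the
manner of \citet{HKR}, and the induction over scales and moments is in the
manner of \citet{CMS}. Control of eigenvector overlaps by two resolvents is due
to \citet{CES}, and the use of such control to insert a Gaussian component is
due to \citet{XYYY}.

\section{The functional equation}\label{sec:eq}

\begin{lemma}\label{l.bulk}
The operator $1-m(z)^2S$ is invertible for $\Im z>0$. On $\bbr\setminus\{0\}$
the measure $\mu$ has a density, which equals $\rho$ on $\cB$ and vanishes
almost everywhere off $\cB$.
\end{lemma}

\begin{proof}
Equation \eqref{qve} gives $\Im m=|m|^2(\Im z+S\Im m)$. The Schur test with the
function $\Im m/|m|$ shows that the operator $|m|S|m|$ has norm less than one on
$L^2(\bbt)$. Hence $1-m^2S$ is injective, and it is invertible because $S$ is
compact. It also follows from \eqref{qve} that $\|m\|_{L^2}\le2/|z|$.

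Fix $c>0$. For $|z|\ge c$, the functions $1/m=-z-Sm$ are therefore uniformly
Lipschitz on $\bbt$. Together with the $L^2$ bound, this keeps them away from
zero. So the functions $m(z)$, $|z|\ge c$, are uniformly bounded and uniformly
Lipschitz. In particular, $\mu$ has a density off the origin.

The Fredholm determinant of $1-m(z)^2S$ is analytic and non-zero, and it is
bounded for $|z|\ge c$. By the theorems of Fatou and of F.\ and M.\ Riesz, it has
a non-zero vertical limit at almost every $E$. For such $E\ne0$, let $m_0$ be a
uniform limit point of $m(E+i\eta)$ as $\eta\downarrow0$. It solves \eqref{qve}
at $E$, and $1-m_0^2S$ is invertible. The implicit function theorem gives an
analytic solution near $E$. By local uniqueness it agrees with $m$ on an open
set, and so it extends $m$. Thus almost every $E$ is regular, and Stieltjes
inversion completes the proof.
\end{proof}

Let $\cA$ be the Banach algebra of functions $b$ on $\bbt$ with
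$\sum_k(1+|k|)^{1/2}|\hat b(k)|<\infty$. Its dual $\cA^*$ has the norm
\[
\|\nu\|_*:=\sup_k\,(1+|k|)^{-1/2}|\nu(\chi_k)|\,.
\]
The dual contains all measures, and hence all continuous functions, and $\cA$
acts on it by multiplication. By Assumption 2, the formula
$S\nu:=\sum R(u,v)\nu(\chi_v)\chi_u$ extends $S$ to a bounded map from $\cA^*$ to
$\cA$. Let $T(b):=((\hat b(i-j)))_{1\le i,j\le n}$ be the Toeplitz matrix of $b$.

From now on, fix $E\in\cB$, and write $\kappa:=\kappa(E)$ and $h:=\Im m(E)$.

\begin{lemma}\label{l.stab}
(a) We have $1\le\kappa<\infty$. The function $h$ is positive on $\kappa$
components $\Omega_1,\ldots,\Omega_\kappa$ and vanishes elsewhere. The functions
$h_k:=h\one_{\Omega_k}$ form a basis of the kernel of $1-|m(E)|^2S$ in $C(\bbt)$.

\noindent(b) There are $\delta_0,C_1>0$ such that the following holds for all $z$
in $\cD:=\{|\Re z-E|\le\delta_0,\ \Im z\ge0\}$. If $\xi\in\cA^*$ and
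$\cE:=1+(z+Sm+S\xi)(m+\xi)$, then
\begin{equation}\label{stab}
\|\xi\|_*\le C_1\left(\|\cE\|_*+\|\xi\|_*^2\right)\,.
\end{equation}
Furthermore, $\|T(z+Sm(z))^{-1}\|\le C_1$ for all $n$.
\end{lemma}

\begin{proof}
(a) Let $m=m(E)$, and consider the equation $\psi=|m|^2S\psi$, which $h$
satisfies. A solution vanishes off $\Omega$, and its restriction to a component,
extended by zero, is again a continuous solution. A non-negative solution which
is positive at $y$ is positive at every $x$ with $f(x,y)>0$. So on each component
it is either positive or zero. The space of solutions has finite dimension by
compactness, and hence $\kappa<\infty$. Also $\kappa\ge1$, because $\rho(E)>0$.

On a component where $h=0$ we have $|m|^2=m^2$, so every solution vanishes there
by regularity. Let $\psi$ be a real solution vanishing off $\Omega_k$.
Subtracting a multiple of $h_k$, assume that $\int\psi=0$. We have
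$|\psi|\le|m|^2S|\psi|$, and the two sides have the same integral against
$Sh_k=h_k/|m|^2$. Thus $|\psi|$ is a solution. The non-negative solutions
$|\psi|\pm\psi$ have product zero, so one of them vanishes. Hence $\psi$ has a
fixed sign, and $\psi=0$.

(b) By \eqref{qve},
\begin{equation}\label{lin}
\cE=-\xi/m+mS\xi+(S\xi)\xi\,,
\end{equation}
that is, $(1-m^2S)\xi=-m\cE+m(S\xi)\xi$. For small $\delta_0$, Wiener's lemma
shows that $m=-1/(z+Sm)$ is a continuous $\cA$-valued function on $\cD$, and it
tends to $0$ at infinity. The inverse of $1-m^2S$ on $C(\bbt)$ exists on $\cD$,
and is uniformly bounded there by continuity. The same holds on $\cA^*$, where
the inverse is $1+(1-m^2S)^{-1}m^2S$. This proves \eqref{stab}.

The numerical range of $T(b)$ lies in the convex hull of the range of $b$. For
$\Im z\ge\delta_0$ this proves the last claim. For the remaining $z$ it
suffices, after decreasing $\delta_0$, to show that the range of
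$a:=E+Sm(E)=-1/m(E)$ lies in an open half plane bounded by a line through $0$.

We have $\Im a>0$ on each $\Omega_k$. If $\Omega=\bbt$, there is only one
component because $\bbt$ is connected, and we are done. Otherwise $a=E$ off
$\Omega$, and so $E\ne0$. On a component where $h=0$, the function $a$ is real
and non-zero. The maximal arcs of that component have their endpoints outside
$\Omega$, so $a$ has the sign of $E$ there. The range of $a$ is thus a compact
subset of $\{\Im w>0\}\cup\{sE:s>0\}$, which is enough.
\end{proof}

\section{Some resolvent estimates}\label{sec:res}

Write $\av X:=n^{-1}\Tr X$. The operator, Hilbert--Schmidt and trace norms are
$\|\cdot\|$, $\|\cdot\|_\hs$ and $\|\cdot\|_\tr$. For a random variable $F$,
$\|F\|_p$ is its $L^p$ norm, and $F=\cO(a)$ means that $\|F\|_p\le C_pa$ for every
$p<\infty$. Constants may depend on $R$ and $E$, and $n$ is taken large.

Let $V$ be the cyclic shift, $V_{ij}:=\one(i-j\equiv1\bmod n)$, and let
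$U_k:=T(\chi_k)$. For a function $b$ on $\bbt$, let $b(V)$ be the matrix which
acts as $b(x)$ on the eigenvector of $V$ with eigenvalue $\chi_1(x)$. The matrix
$V^k-U_k$ has at most $|k|$ non-zero entries, each equal to one.

We need our estimates for the slightly more general matrix
\begin{equation}\label{Ht}
H=H_t:=\sqrt{1-t/\sigma}\,\frac{A_n}{\sqrt n}+\sqrt t\,W\,,\qquad
0\le t\le n^{-2/3}\,.
\end{equation}
Here $\sigma:=\int hSh/(\int h)^2>0$, and $W$ is an independent GOE matrix with
$\E W_{ij}^2=(1+\one(i=j))/n$. Write $H=\sum_\alpha\gamma_\alpha B_\alpha$, with
i.i.d.\ standard Gaussian $\gamma_\alpha$ and deterministic real symmetric
$B_\alpha$. Put $\cS[X]:=\sum_\alpha B_\alpha XB_\alpha$ and
$R_t:=(1-t/\sigma)R+t\one_{\{(0,0)\}}$.

\begin{lemma}\label{l.cov}
There are numbers $\Delta_{ijkl}$ with $\sum|\Delta_{ijkl}|\le C(n+tn^2)$ such
that, for all matrices $X,Y$,
\begin{align}
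\cS[X]&=\sum_{u,v}R(u,v)\av{V^vX}V^u+\frac1n\sum_{u,v}R(u,v)V^u(V^vX)^T\notag\\
&\qquad+\frac1n\Bigl(\Bigl(\sum_{j,k}\Delta_{ijkl}X_{jk}\Bigr)\Bigr)_{i,l}\,,
\label{F1}\\
\sum_\alpha\Tr(B_\alpha X)\Tr(B_\alpha Y)
&=\frac1n\sum_{u,v}R(u,v)\Tr\bigl(XV^u(Y+Y^T)V^v\bigr)\notag\\
&\qquad+\frac1n\sum_{i,j,k,l}\Delta_{ijkl}X_{ji}Y_{lk}\,.\label{F2}
\end{align}
Both identities also hold with $(R,V^k,\Delta)$ replaced by $(R_t,U_k,\Delta')$,
where $\max_i\sum_{j,k,l}|\Delta'_{ijkl}|\le C$. Furthermore,
\begin{equation}\label{HS}
\begin{split}
\sum_\alpha|\Tr(B_\alpha X)|^2&\le Cn^{-1}\|X\|_\hs^2\,,\\
\sum_{\alpha,\alpha'}|\Tr(B_\alpha XB_{\alpha'}Y)|^2
&\le Cn^{-2}\|X\|_\hs^2\|Y\|_\hs^2\,.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Define $\Delta'$ by
\[
n\E[H_{ij}H_{kl}]=R_t(i-k,l-j)+R_t(i-l,k-j)+\Delta'_{ijkl}\,.
\]
By Assumption 1, $\Delta'$ is symmetric in $i,j$ and in $k,l$. If $i\le j$ and
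$k\le l$, it equals $-(1-t/\sigma)R(u,v)$ with $(u,v)=(i-l,k-j)$, and then
$|i-j|\le|u|+|v|$. Assumption 2 now gives the bound on $\Delta'$.

The other two terms add up to
\[
\sum_{u,v}R_t(u,v)\bigl[(U_u)_{ik}(U_v)_{lj}+(U_u)_{il}(U_v)_{kj}\bigr]\,,
\]
which yields the second form of the identities. Replacing $R_t$ by $R$ and $U_k$
by $V^k$ changes this array by at most $C(n+tn^2)$ in $\ell^1$. This yields the
first form. The first bound in \eqref{HS} holds because $f$ is bounded. The second
follows by applying the first to the sum over $\alpha$, and then to each entry of
$XB_{\alpha'}Y$.
\end{proof}

We call the three terms of \eqref{F1} the \emph{direct}, the \emph{transposed}
and the \emph{defect} term, and denote the direct term by $\cS^0[X]$.

For a family $\phi=(\phi_\alpha)$ of smooth functions of $\gamma$, bounded along
with their derivatives, put
$\dv(\phi):=\sum_\alpha(\gamma_\alpha\phi_\alpha-\partial_\alpha\phi_\alpha)$.
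Gaussian integration by parts says that
$\E[\dv(\phi)F]=\E\sum_\alpha\phi_\alpha\partial_\alpha F$. Meyer's inequality
\citep[Section 1.5]{Nua} says that for $1<p<\infty$,
\begin{equation}\label{meyer}
\|\dv(\phi)\|_p\le C_p\Bigl\|\Bigl(\sum_\alpha|\phi_\alpha|^2
+\sum_{\alpha,\alpha'}|\partial_{\alpha'}\phi_\alpha|^2\Bigr)^{1/2}\Bigr\|_p\,,
\end{equation}
where $C_p$ depends only on $p$.

Let $G=G(z):=(H-z)^{-1}$, so that $G^T=G$ and $\partial_\alpha G=-GB_\alpha G$.
Let $M(z):=m(z)(V)$, where $m(z):=\overline{m(\bar z)}$ for $\Im z<0$. Define
$g,\xi\in\cA^*$ by $g(b):=\av{b(V)G}$ and $\xi:=g-m$. Then $\cS^0[G]=(Sg)(V)$. We
often use the Ward identity
$\|G\by\|^2=\|G^*\by\|^2=\Im(\by^*G\by)/\Im z$.

\begin{lemma}\label{l.local}
Fix $c_0>0$. Let $z\in\cD$ with $c_0/n\le\eta:=\Im z\le20$, and put $L:=n\eta$.
Uniformly in $z$, $t$, deterministic unit vectors $\bx,\by$, and deterministic
$X$ with $\|X\|\le1$,
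\begin{gather}
\bx^*G\by=-\bx^*T(z+Sm)^{-1}\by+\cO(L^{-1/4})=\cO(1)\,,\label{iso}\\
\|\xi\|_*+|\av{X(G-M)}|=\cO(L^{-1}+n^{-1/2})\,.\label{avg}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Gamma_q(z):=1+\sup_{\bx,\by}\|\bx^*G(z)\by\|_q$. The resolvent identity and
the Ward identity give, for $z,w$ in the upper half plane,
\begin{equation}\label{harnack}
\Gamma_q(w)\le\left[1+\frac{|w-z|}{\Im z}
\left(1+\frac{|w-z|}{\Im w}\right)\right]\Gamma_q(z)\,.
\end{equation}
In Steps 1 to 3, $q\ge4$ is an even integer, and constants do not depend on $q$.

\emph{Step 1: an approximate equation.} In this step $z$ is any point of a fixed
bounded set with $L\ge1/4$, and $\Gamma:=\Gamma_{2q}(z)$. Put
\[
\Theta:=z+\sum_{u,v}R_t(u,v)\av{U_vG}U_u\,,\quad F:=\bx^*(1+\Theta G)\by\,,\quad
\phi_\alpha:=\bx^*B_\alpha G\by\,.
\]
Since $1+zG=HG$, the second form of \eqref{F1} shows that $\dv(\phi)-F$ equals
\[
\frac1n\sum_{u,v}R_t(u,v)\bx^*U_uGU_v^TG\by
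+\frac1n\sum_{i,j,k,l}\Delta'_{ijkl}\bar\bx_iG_{jk}(G\by)_l\,.
\]
By the Ward identity and $\sum|\bx_i|\le\sqrt n$, its $L^q$ norm is at most
$C\Gamma^2\theta$, where $\theta:=L^{-1}+n^{-1/2}$. Next,
$\partial_\alpha F=-\Tr(B_\alpha N)$ with
\[
N:=G\by\bx^*\Theta G+\frac1n\sum_{u,v}R_t(u,v)(\bx^*U_uG\by)\,GU_vG\,.
\]
By the second form of \eqref{F2}, $-\sum_\alpha\phi_\alpha\partial_\alpha F$ equals
\[
\frac1n\sum_{u,v}R_t(u,v)\bx^*U_u(N+N^T)U_vG\by
+\frac1n\sum_{i,j,k,l}\Delta'_{ijkl}\bar\bx_i(G\by)_jN_{lk}\,.
\]
Expand $\Theta$, and use the Ward identity, $\|G\|\le4n$ and H\"older's
inequality. In $L^{2q/3}$, the entries of $N$ have norm at most $C\Gamma^3$, and
$\|\bx^*U_u(N+N^T)\|$ has norm at most $C\Gamma^3\eta^{-1/2}$. So the last display
has $L^{q/2}$ norm at most $C\Gamma^4\theta$. The same holds with $\bar F$ and
$\bar N$ in place of $F$ and $N$. Integrating by parts against
$F^{q/2-1}\bar F^{q/2}$, we get
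\[
\|F\|_q^q\le C\Gamma^2\theta\|F\|_q^{q-1}+Cq\Gamma^4\theta\|F\|_q^{q-2}\,.
\]
As $\theta\le CL^{-1/2}$, it follows that $\|F\|_q\le C\sqrt q\,\Gamma^2L^{-1/4}$.

Replacing $U_k$ by $V^k$ in a normalized trace against $G$ costs at most
$|k|\Gamma/n$ in $L^{2q}$. So, by Assumption 2,
\begin{equation}\label{s1}
\bigl\|\bx^*\bigl(1+T(z+Sg)G\bigr)\by\bigr\|_q+\|\av{V^k\Pi}\|_q
\le C\sqrt q\,\Gamma^2L^{-1/4}
\end{equation}
for all $k$, where $\Pi:=1+(z+\cS^0[G])G$. Let $\cE:=1+(z+Sg)g\in\cA^*$. Then
\begin{equation}\label{EPi}
\cE(\chi_k)=\av{V^k\Pi}-\one(k\in n\bbz\setminus\{0\})\,.
\end{equation}
The last term contributes at most $n^{-1/2}$ to $\|\cE\|_*$. Since
$\sum_k(1+|k|)^{-q/2}\le C$, the right hand side of \eqref{s1} also bounds the
$L^q$ norm of $\|\cE\|_*$, up to a constant.

\emph{Step 2: stability.} Let $K:=\max(20,8C_1)$, and let $z\in\cD$ with
$1/n\le\eta\le K$. Keeping $\Re z$ fixed, define
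\[
\Gamma_q^*(\eta):=\sup_{\eta'\ge\eta}\Gamma_q(\Re z+i\eta')\,,\qquad
\cE^*:=\sup_{\eta\le\eta'\le K}\|\cE(\Re z+i\eta')\|_*\,.
\]
Cover the latter segment by discs with centers $\Re z+i2^j\eta$ and radii
$2^{j-1}\eta$. The function $\cE$ is analytic. Apply Cauchy's formula on the
concentric circles of radii $\frac342^j\eta$, use Step 1 and \eqref{harnack}, and
sum over $j\ge0$. This gives
$\|\cE^*\|_q\le C\sqrt q\,\Gamma_{2q}^*(\eta)^2L^{-1/4}$.

At height $K$ we have $\|\xi\|_*\le2/K\le1/(4C_1)$. If $\cE^*\le1/(8C_1^2)$, then
\eqref{stab} excludes the value $\|\xi\|_*=1/(2C_1)$ on the whole segment. By
continuity and \eqref{stab}, we then have $\|\xi(z)\|_*\le2C_1\cE^*$. So in all
cases $\|\xi(z)\|_*\le C\cE^*(1+\|\xi(z)\|_*)$. The last factor has $L^{4q}$ norm
at most $C\Gamma_{4q}(z)$, and therefore
\begin{equation}\label{s2}
\bigl\|\|\xi\|_*\bigr\|_{2q}\le C\sqrt q\,\Gamma_{8q}^*(\eta)^3L^{-1/4}\,.
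\end{equation}
With $T:=T(z+Sm)$, we have
\[
G+T^{-1}=T^{-1}\bigl(1+T(z+Sg)G\bigr)-\sum_{u,v}R(u,v)\xi(\chi_v)T^{-1}U_uG\,.
\]
Lemma \ref{l.stab}(b), \eqref{s1} and \eqref{s2} now give
\begin{equation}\label{s3}
\|\bx^*(G+T^{-1})\by\|_q\le C\sqrt q\,\Gamma_{8q}^*(\eta)^4L^{-1/4}\,.
\end{equation}

\emph{Step 3: induction on scales.} By \eqref{s3}, there is $C_2\ge2$ such that
\[
\Gamma^*_q(\eta)\le C_2+C_2\sqrt q\,(n\eta)^{-1/4}\Gamma_{8q}^*(\eta)^4\,,
\qquad\eta\ge1/n\,.
\]
Put $q_j:=4\cdot8^j$ and $\eta_j:=64^jL_0/n$, where $L_0^{1/4}=2(128C_2)^4$. We
claim that $\Gamma^*_{q_j}(\eta_j)\le2C_2$ for all $j\ge0$. This is trivial when
$\eta_j\ge1$. If it holds for $j+1$, then $\Gamma^*_{8q_j}(\eta_j)\le128C_2$ by
\eqref{harnack}, and the last display gives it for $j$.

Given $p$, fix $j$ with $q_j\ge p$ and use \eqref{harnack} once more. We find
that $\Gamma_p^*(c_0/n)\le C_p$. Now \eqref{s3} proves \eqref{iso}, and
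\eqref{s2} gives $\|\xi\|_*=\cO(L^{-1/4})$. For $L\le1$, all the claims of the
lemma follow from the bound on $\Gamma_p^*$ alone.

\emph{Step 4: the averaged law.} Let $L\ge1$ and $\phi_\alpha:=\av{XB_\alpha G}$.
By \eqref{F1} and \eqref{iso},
\begin{equation}\label{XPi}
\av{X\Pi}=\dv(\phi)-\frac1n\sum_{u,v}R(u,v)\av{XV^uGV^{-v}G}+\cO(n^{-1}+t)\,.
\end{equation}
Since $\|G\|_\hs^2=\cO(n/\eta)$, the first two terms on the right are $\cO(1/L)$,
by \eqref{HS} and \eqref{meyer}. Hence $\|\cE\|_*=\cO(\theta)$ by \eqref{EPi}.
Starting from $\|\xi\|_*=\cO(L^{-1/4})$, two applications of \eqref{stab} give
$\|\xi\|_*=\cO(\theta)$. The identity $G-M=-M\Pi+M(S\xi)(V)G$ completes the proof
of \eqref{avg}.
\end{proof}

For $1\le k\le\kappa$, define
\[
P_k:=\one_{\Omega_k}(V)\,,\qquad\pi_k(X):=\av{Xh_k(V)}/\av{h_k(V)}\,.
\]
Call $X$ \emph{centered} if $\pi_k(X)=0$ for all $k$. Note that
$|\pi_k(X)|\le\|X\|$, and that $X-\sum_k\pi_k(X)P_k$ is centered.

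In the next two lemmas, $1/n\le\eta\le n^{-2/3}$, $L:=n\eta$ and $t\le\eta$. The
points $z_1,z_2$ satisfy $|z_j-E|\le2\eta$ and $|\Im z_j|\ge\eta/2$. A subscript
$j$ on $G,M,m,\xi$ denotes evaluation at $z_j$. The matrices $X,Y$ are
deterministic with norm at most one, and $Q:=G_2YG_1$. By \eqref{iso} and the
Ward identity,
\begin{equation}\label{triv}
\bx^*Q\by=\cO(1/\eta)\,,\quad\|G_j\|_\hs=\cO(n^{1/2}\eta^{-1/2})\,,\quad
\|Q\|_\hs=\cO(n^{1/2}\eta^{-3/2})\,.
\end{equation}
Call $X$ \emph{admissible} if it is centered, or if $z_1$ and $z_2$ lie on the
same side of the real axis.

\begin{lemma}\label{l.two}
(a) If $X$ is admissible, then $\av{G_1XG_2Y}=\cO(1/(L\eta))$.

\noindent(b) If $X$ and $Y$ are both admissible, then for $p\ge2$,
\[
\|\av{G_1XG_2Y}\|_p\le C_p\left(\frac1{L^2\eta}
+n^{-3/2}\eta^{-1/2}\bigl\|\|Q\|_\hs\bigr\|_{2p}\right)\,.
\]
\end{lemma}

\begin{proof}
We first find a deterministic $X'$ with $\|X'\|\le C$ and
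\begin{equation}\label{solve}
\bigl\|X'-\cS^0[M_1X'M_2]-X\bigr\|\le C\eta\,.
\end{equation}
We have $m_1m_2=\psi+O(\eta)$, where $\psi=|m(E)|^2$ if $z_1,z_2$ are on opposite
sides, and $\psi$ is $m(E)^2$ or its conjugate otherwise. The functional
$\nu(b):=\av{b(V)X}$ is a measure of total variation at most one. Consider the
equation
\[
a-S(\psi a)=S(\psi\nu)\,.
\]
If $z_1,z_2$ are on the same side, it is solvable by regularity. Otherwise,
$\int h_kS(\psi\nu)=\nu(h_k)=0$ for all $k$, and it is solvable by Lemma
\ref{l.stab}(a) and the Fredholm alternative. In both cases we may take
$\|a\|_\infty\le C$, and the equation shows that $a$ is Lipschitz with a bounded
constant. The Riemann sums for $S(\psi a)$ with mesh $1/n$ thus have error
$O(1/n)$, and $X':=X+a(V)$ satisfies \eqref{solve}.

Put $N:=X'M_2$ and $\phi_\alpha:=\av{NB_\alpha Q}$. Since
$\partial_\alpha Q=-G_2B_\alpha Q-QB_\alpha G_1$,
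\[
\dv(\phi)=\av{NHQ}+\av{N\cS[G_2]Q}+\av{\cS[G_1N]Q}\,.
\]
Substitute \eqref{F1}, $HQ=YG_1+z_2Q$ and $N(z_2+Sm_2)(V)=-X'$, and use
\eqref{solve}. By \eqref{iso} and \eqref{triv}, the term $\av{NYG_1}$, the defect
terms and the error from \eqref{solve} are all $\cO(1)$. We obtain
\begin{align*}
\av{XQ}&=\sum_{u,v}R(u,v)\Bigl[\xi_2(\chi_v)\av{NV^uQ}
+\av{V^v(G_1-M_1)N}\av{V^uQ}\Bigr]\\
&\qquad-\dv(\phi)+(\text{transposed terms})+\cO(1)\,.
\end{align*}
The transposed terms, and by \eqref{HS} also the square root in \eqref{meyer},
are at most
\[
Cn^{-2}\bigl(\sqrt n+\|G_1\|_\hs+\|G_2\|_\hs\bigr)\|Q\|_\hs\,.
\]
So $\dv(\phi)$ and the transposed terms are bounded in $L^p$ by the second term
in (b), which is $O(1/(L\eta))$ by \eqref{triv}. The first line is
$\cO(1/(L\eta))$ by \eqref{avg} and \eqref{triv}. Since $1\le1/(L^2\eta)$, this
proves (a).

If $Y$ is admissible too, apply (a) with the roles of $X$ and $Y$ exchanged. It
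shows that $\av{NV^uQ}$ and $\av{V^uQ}$ are $\cO(1/(L\eta))$. The first line is
then $\cO(1/(L^2\eta))$, which proves (b).
\end{proof}

The next lemma says that each $P_k$ is almost conserved. It is the source of the
factor $\kappa$ in \eqref{var}.

\begin{lemma}\label{l.cons}
If $t=0$ and $\Im z_1>0>\Im z_2$, then
\[
\E\av{G_1XG_2Y}=\frac{2i}{z_1-z_2}\sum_{k=1}^\kappa\pi_k(X)\av{h_k(V)Y}
+O\left(\frac1{L\eta}\right)\,.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l.two}(a), it suffices to take $X=P:=P_k$. We have
\[
(z_1-z_2)\av{G_1PG_2Y}=\av{G_1PY}-\av{PG_2Y}+\av{(HP-PH)Q}\,.
\]
By \eqref{avg}, the first two terms add up to $2i\av{h_k(V)Y}+\cO(1/L)$.
Integration by parts shows that the expectation of the third is
\[
\E\av{(P\cS[G_2]-\cS[PG_2])Q}+\E\av{(P\cS[Q]-\cS[PQ])G_1}\,.
\]
Now
\[
\sum_{u,v}R(u,v)\left(PV^u\otimes V^v-V^u\otimes V^vP\right)=0\,,
\]
because this matrix is diagonal in the Fourier basis, with entries
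$f(x,y)(\one_{\Omega_k}(x)-\one_{\Omega_k}(y))=0$. Hence the direct terms cancel,
and so do the transposed terms. By \eqref{iso} and \eqref{triv}, the defect terms
contribute at most $Cn^{-2}\eta^{-1}\sum|\Delta_{ijkl}|\le C/L$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

We use the following consequence of \citet[Theorem 2.2]{LSY}, and of the fact
that $\Sine_1$ is determined by its correlation functions.

\begin{fact}\label{f.lsy}
Let $H'$ be deterministic real symmetric $n\times n$ matrices with $\|H'\|\le n$.
Suppose that $0<c\le\Im\av{(H'-z)^{-1}}\le C$ whenever
\begin{equation}\label{dom}
|\Re z|\le n^{-1/4}\,,\qquad n^{-39/40}\le\Im z\le10\,.
\end{equation}
Let $\tau:=n^{-19/20}$, and let $\tilde m(z)$ be the solution with positive
imaginary part of $\tilde m=\av{(H'-z-\tau\tilde m)^{-1}}$. If
$\pi^{-1}\Im\tilde m(i0+)\to\rho>0$, then the point process of the eigenvalues of
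$n(H'+\sqrt\tau W)$ converges in law to the $\Sine_1$ process of intensity
$\rho$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{t.main}]
The bounds on $\kappa$ are in Lemma \ref{l.stab}. Write $s(z):=\av{G(z)}$. For
$t=0$ and $\Im\zeta>0$,
\begin{equation}\label{poisson}
\Im s(E+\zeta/n)=\int\Im\frac1{x-\zeta}\,\Xi_n(dx)\,.
\end{equation}
By \eqref{iso}, $\Xi_n([x,x+1])=\cO(1)$ uniformly for $|x|\le\delta_0n/2$. The
points outside this range contribute $O(1/n)$ to \eqref{poisson}. Hence $(\Xi_n)$
is tight. Moreover, along a convergent subsequence, the correlation measures and
all joint moments of the integrals \eqref{poisson} converge to those of the
limit. The same holds for $H_t$, with $E$ replaced by $E+o(1)$.

\emph{Step 1: the variance.} Let $t=0$, fix $L\ge1$, and let $z:=E+i\eta$ with
$\eta:=L/n$. We take $n$ large in terms of $L$; the implied constants do not
depend on $L$. Differentiating \eqref{qve} in $z$ gives
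\begin{equation}\label{mprime}
m'/m^2-Sm'=1\,.
\end{equation}
In particular, $b:=m'/m$ is bounded in $\cA$. Testing \eqref{lin} against $b$, we
get $\cE(b)=-\xi(1)+\xi(bS\xi)$. Combine this with \eqref{avg}, \eqref{EPi} and
\eqref{XPi} for $X=b(V)$. The sum in \eqref{XPi}, with its factor $1/n$, is
$\cO(L^{-2})$ by Lemma \ref{l.two}(a). Since $\xi(1)=s(z)-\int m$ and
$\E\dv(\phi)=0$, it follows that
\[
s^\circ(z):=s(z)-\E s(z)=-\dv(\phi)+\cO(L^{-2})\,,\qquad
\phi_\alpha:=\av{b(V)B_\alpha G(z)}\,.
\]
Also $s^\circ(z)=\cO(1/L)$ by \eqref{avg}. For $w\in\{z,\bar z\}$, integration by
parts and \eqref{F2} give
\begin{align*}
\E[s^\circ(z)s^\circ(w)]&=\E\sum_\alpha\phi_\alpha\av{B_\alpha G(w)^2}+O(L^{-3})\\
&=\frac2{n^2}\sum_{u,v}R(u,v)\,\E\av{G(z)b(V)V^uG(w)^2V^v}+O(L^{-3})\,,
\end{align*}
the contribution of $\Delta$ being $O(1/n)$.

As $G(w)^2=\partial_wG(w)$, we may apply Cauchy's estimate on a disc of radius
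$\eta/2$. For $w=z$, Lemma \ref{l.two}(a) shows that the expression above is
$O(L^{-3})$. For $w=\bar z$, Lemma \ref{l.cons} shows that it equals
\[
-\frac i{L^2}\sum_{k=1}^\kappa\sum_{u,v}R(u,v)\,\pi_k(b(V)V^u)\av{h_k(V)V^v}
+O(L^{-3})\,.
\]
As $n\to\infty$, the inner sum tends to $\int bh_kSh_k/\int h_k$, with $b$
evaluated at $E$. To compute this, multiply \eqref{mprime} at $E$ by $h_k$ and
integrate. Since $h_k=|m|^2Sh_k$,
\[
\int h_k=\int m'\Bigl(\frac{\bar m}m-1\Bigr)Sh_k=-2i\int bh_kSh_k\,.
\]
So each inner sum tends to $i/2$, and $\E|s^\circ(z)|^2=\kappa/(2L^2)+O(L^{-3})$.
Thus
\[
\Var(L\Im s(z))=\frac{L^2}2\left(\E|s^\circ(z)|^2-\Re\E[s^\circ(z)^2]\right)
=\frac\kappa4+O(1/L)\,.
\]
In view of \eqref{poisson}, this proves \eqref{var}.

\emph{Step 2: eigenvectors.} In Steps 2 to 4, assume that $\kappa=1$ and let
$H=H_t$. Put $\eta_0:=n^{-2/3}$ and $G_0:=G(E+i\eta_0)$. Let $X$ be deterministic
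and centered with $\|X\|\le1$, and set
\[
\Lambda^2:=\av{(\Im G_0)X(\Im G_0)X^*}\,.
\]
This is a linear combination of four traces $\av{G_1XG_2X^*}$ with
$z_j=E\pm i\eta_0$. For each of them, $\|Q\|_\hs=\sqrt n\,\Lambda/\eta_0$. Lemma
\ref{l.two}(b) gives $\|\Lambda\|_{2p}^2\le C_p(1+\|\Lambda\|_{2p})$, so
$\Lambda=\cO(1)$. If $J$ is the spectral projection of $H$ for
$[E-\eta_0,E+\eta_0]$, then $\Im G_0\ge J/(2\eta_0)$, and therefore
\[
\|JXJ\|_\hs\le2\eta_0\sqrt n\,\Lambda=\cO(n^{-1/6})\,.
\]

Let $z,w$ be within $\eta_0/2$ of $E$, and at distance at least $c_0/n$ from the
real axis. Then $\|G(z)\|_\hs=\cO(n)$ and
$\|G(z)(1-J)\|_\hs\le C\|G_0\|_\hs=\cO(n^{5/6})$, and likewise for $w$. Writing
$X=JXJ+(1-J)X+JX(1-J)$, we get $\av{G(z)XG(w)Y}=\cO(n^{5/6})$ for $\|Y\|\le1$.
Since $X-\pi_1(X)$ is always centered, it follows for all deterministic $X,Y$ of
norm at most one that
\begin{equation}\label{que2}
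\av{G(z)XG(w)Y}=\pi_1(X)\pi_1(Y)\av{G(z)G(w)}+\cO(n^{5/6})\,.
\end{equation}
Suppose in addition that $|z-E|\le n^{-11/12}$, and take $w=E+in^{-11/12}$. The
identity $G(z)=G(w)+(z-w)G(z)G(w)$, with \eqref{avg} at $w$ and \eqref{que2},
gives
\begin{equation}\label{que1}
\av{XG(z)}=\pi_1(X)s(z)+\av{(X-\pi_1(X))M(E)}+\cO(n^{-1/12})\,.
\end{equation}

\emph{Step 3: inserting a GOE component.} Because $h$ is even and Lipschitz, the
numbers $p_u:=\pi_1(V^u)=p_{-u}$ are real, and $\sum R(u,v)p_up_v=\sigma+O(1/n)$.
Define
\[
\beta:=\sum_{u,v}R(u,v)\,p_u\av{(V^v-p_v)M(E)}\,.
\]
This number is bounded in $n$. It is real, because $m(E)$ is even and $V^v-p_v$
is centered.

Fix non-real $\zeta_1,\ldots,\zeta_l$. Put $E_t:=E+\beta t/\sigma$,
$z_j:=E_t+\zeta_j/n$, $G_j:=G(z_j)$ and $\Phi:=\prod_js(z_j)$. For
$0\le t\le\tau=n^{-19/20}$, Gaussian interpolation gives
\begin{equation}\label{interp}
\frac d{dt}\E\Phi=\E\Bigl[\cL_W-\frac1\sigma\cL_A
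+\frac\beta\sigma\sum_j\partial_{z_j}\Phi\Bigr]\,.
\end{equation}
Here $\cL_A$ and $\cL_W$ denote the expression
\[
\sum_j\av{\cS[G_j]G_j^2}\prod_{i\ne j}s(z_i)
+\sum_{j<k}\sum_\alpha\av{B_\alpha G_j^2}\av{B_\alpha G_k^2}\prod_{i\ne j,k}s(z_i)\,,
\]
formed with the coefficients $B_\alpha$ of $A_n/\sqrt n$ and of $W$ respectively.
In both, the resolvents are those of $H_t$.

For $A_n/\sqrt n$, apply Lemma \ref{l.cov} with $t=0$. The terms containing
$\Delta$ are $\cO(1)$, since the entries of $G_j$ are $\cO(1)$ and those of
$G_j^2$ are $\cO(n)$. In the other terms use \eqref{que1}, \eqref{que2}, and the
derivatives of \eqref{que2} in $z$ and $w$. By Cauchy's estimate, each derivative
multiplies the error by $Cn$. We get
\begin{align*}
\av{\cS[G_j]G_j^2}&=\sigma\left(s(z_j)s'(z_j)+n^{-1}\av{G_j^3}\right)
+\beta s'(z_j)+\cO(n^{11/12})\,,\\
\sum_\alpha\av{B_\alpha G_j^2}\av{B_\alpha G_k^2}
&=2\sigma n^{-2}\av{G_j^2G_k^2}+\cO(n^{5/6})\,.
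\end{align*}
For $W$ the same formulas hold exactly, with $1$ and $0$ in place of $\sigma$ and
$\beta$. So the leading terms in \eqref{interp} cancel, and the derivative is
$O(n^{11/12})$. Between $t=0$ and $t=\tau$, the expectation $\E\Phi$ therefore
changes by $O(n^{-1/30})$.

\emph{Step 4: convergence to $\Sine_1$.} Write $H_\tau-E_\tau=H'+\sqrt\tau W$,
where $H':=\sqrt{1-\tau/\sigma}\,A_n/\sqrt n-E_\tau$. Use \eqref{avg} with $t=0$,
Markov's inequality, and a union bound over a net of polynomial size. They show
that, on events whose probability tends to one, $\|H'\|\le n$ and
\[
\av{(H'-z)^{-1}}=\int m(E+z)+o(1)
\]
uniformly in the region \eqref{dom}. The imaginary part of the right hand side
is bounded above and below there by positive constants.

Take $z=i\eta$ with $\eta\downarrow0$, and put $w:=z+\tau\tilde m(z)$. Taking
imaginary parts shows that $\av{|H'-w|^{-2}}<1/\tau$. Hence $|w-z|\le\sqrt\tau$.
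Also $\Im w\ge n^{-39/40}$, since otherwise
$\av{|H'-w|^{-2}}\ge cn^{39/40}>1/\tau$. So $w$ lies in \eqref{dom}, and
$\pi^{-1}\Im\tilde m(i0+)\to\rho(E)$.

By Fact \ref{f.lsy}, applied conditionally on $A_n$, the eigenvalues of
$n(H_\tau-E_\tau)$ converge to the $\Sine_1$ process of intensity $\rho(E)$. By
Step 3, the integrals \eqref{poisson} have the same joint moments for that
process as for any local limit $\Xi$. The moment measures $\E\,\Xi^{\otimes l}$
are uniformly bounded on unit cubes, so they are determined by their Poisson
integrals. Thus $\Xi$ has the correlation functions, and hence the law, of this
$\Sine_1$ process. This proves the claim for $\kappa=1$.

Finally, apply what has been proved to $f\equiv1$, and rescale. It shows that for
a $\Sine_1$ process of any intensity, the left hand side of \eqref{var} tends to
$1/4$ as $L\to\infty$. So no local limit is a $\Sine_1$ process when
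$\kappa\ge2$.
\end{proof}

\section{Special cases and examples}\label{sec:example}

Under Assumptions 1 and 2, universality holds throughout the bulk in both the
special cases treated by \citet[Section 7]{CHS}. If $R(u,v)=R(u,0)R(0,v)$, then
$f$ has the form $r(x)r(y)$, and there is one component. This covers Example 1.
If $R(k,0)=0$ for $k\ne0$, then $\int f(x,y)\,dy=1$ for all $x$. Thus
$\Omega=\bbt$, and again there is one component.

In Example 2, $R(u,v)=\hat r(u)\hat r(v)\one(u+v\in k\bbz)$, so that
\[
f(x,y)=\frac1k\sum_{j=0}^{k-1}r(x+j/k)\,r(y+j/k)\,.
\]
There are $k$ components. Translation by $1/k$ permutes them cyclically, and it
preserves $m$ by uniqueness. Hence $\kappa\equiv k$ on $\cB$. The same function
$m$ solves \eqref{qve} for the kernel $\tilde r(x)\tilde r(y)$, where
$\tilde r:=k^{-1}\sum_jr(\cdot+j/k)$, and that kernel has one component. So the
LSD does not determine whether universality holds.

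In Example 3,
\begin{equation}\label{ex3}
f(x,y)=\tfrac12r_\delta(x-\tfrac14)r_\delta(y-\tfrac14)
+\tfrac12r_\delta(x+\tfrac14)r_\delta(y+\tfrac14)\,.
\end{equation}
The two components are exchanged by $x\mapsto-x$, so $\kappa\equiv2$ on $\cB$.

We now determine which rates of decay rule out such examples. Note that $\cB$ is
never empty, because $\mu$ has variance one.

\begin{theorem}\label{t.decay}
Let $\omega$ be a non-decreasing function on $\{0,1,2,\ldots\}$ with
$\omega(j)\ge4\log(1+j)$. Consider the fields which satisfy Assumption 1 and
\begin{equation}\label{decay}
R(u,v)=O\bigl(e^{-\omega(|u|+|v|)}\bigr)\,.
\end{equation}
(a) If $\sum_{j\ge1}\omega(j)/j^2=\infty$, then for every such field and every
$E\in\cB$, $\Xi_n$ converges to the $\Sine_1$ process of intensity $\rho(E)$.

\noindent(b) If $\sum_{j\ge1}\omega(j)/j^2<\infty$, then for every $k\ge2$ there
is such a field with $\kappa\equiv k$ on $\cB$. For that field, no local limit at
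any $E\in\cB$ is a $\Sine_1$ process.
\end{theorem}

\begin{proof}
Condition \eqref{decay} implies Assumption 2, so Theorem \ref{t.main} applies.

(a) We use Levinson's uniqueness theorem \citep[Chapter VII]{Koo} in the
following form. If $\sum|c_v|<\infty$,
\[
\sum_{j\ge1}j^{-2}\log\sum_{|v|\ge j}|c_v|=-\infty\,,
\]
and $\sum c_v\chi_v$ vanishes on an arc, then all the $c_v$ vanish.

Fix $x\in\Omega$, and let $c_v$ be the Fourier coefficients of $f(x,\cdot)$. By
\eqref{decay},
\[
\sum_{|v|\ge j}|c_v|\le Ce^{-\omega(j)/4}\sum_{u,v}(1+|u|+|v|)^{-3}\,.
\]
So $f(x,\cdot)$ vanishes on no arc. But it vanishes on every component which does
not contain $x$, and components are open. Hence there is only one component.

(b) We use the construction of \citet{Ing}. Put
$N_j:=\lceil\omega(2^{j+2})\rceil$, so that $\sum N_j2^{-j}<\infty$. Let $r$ be
the convolution, over all $j\ge j_0$, of $N_j$ copies of the uniform density on
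$[-2^{-j},2^{-j}]$. For large $j_0$, it is a smooth even probability density
supported in $(-\frac1{2k},\frac1{2k})$. If $j\ge j_0$ and $2^j\le|u|<2^{j+1}$,
then
\[
|\hat r(u)|\le(2\pi)^{-N_j}\le e^{-\omega(2|u|)}\,.
\]
Since $|\hat r|\le1$, Example 2 with this $r$ satisfies \eqref{decay}.
\end{proof}

\section{Local limits which are not superpositions}\label{sec:pair}

In the periodic analogue of Example 3, the two blocks are complex conjugates of
each other, and the non-zero eigenvalues have even multiplicity. We show that for
$A_n$ the pairs largely persist, but that the exact degeneracy is lost on the
scale $1/n$. Write $|\cdot|$ for Lebesgue measure. Points are counted with
multiplicity.

\begin{theorem}\label{t.pair}
Let $0<\vep<1/2$, and consider Example 3 with $\delta$ small enough. There is a
set $\cB'\subset\cB$ with $|\cB'|\ge(1-\vep)|\cB|$ such that, for each
$E\in\cB'$, some local limit $\Xi$ at $E$ has both the following properties.

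\noindent(a) For every $\ell>0$,
\[
\frac1{\ell^2}\int_0^\ell\!\!\int_0^\ell
\Pp(\Xi\text{ has an odd number of points between $x$ and $x'$})\,dx\,dx'\le\vep\,.
\]
(b) With positive probability, $\Xi$ has a point of odd multiplicity.

\noindent Such a process does not have the law of $k_1\Xi^1+\cdots+k_l\Xi^l$ for
any positive integers $k_i$ and independent processes $\Xi^i$, each of which is a
homogeneous Poisson, $\Sine_1$, $\Sine_2$ or $\Sine_4$ process.
\end{theorem}

For $x>0$ let $N_n(x)$ be the number of eigenvalues of $H=A_n/\sqrt n$ above $x$,
and for $x<0$ let it be the number below $x$. Put
$p_n(x):=\Pp(N_n(x)\text{ is odd})$.

\begin{lemma}\label{l.par}
In Example 3, $\int x^2p_n(x)\,dx\le C/\delta$ for all $n\ge1/\delta$, where $C$
does not depend on $\delta$.
\end{lemma}

\begin{proof}
No constant in this proof depends on $\delta$. We use the spectral representation
$Z_{j,k}=\int\chi_j(x)\chi_{-k}(y)\,\zeta(dx,dy)$, where the random measure $\zeta$
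has orthogonal increments with variance density \eqref{ex3}.

For $2\delta\le d\le1/8$, let $Q_d:=\one_{I_d}(V)$, where $I_d$ is the set of
points at distance more than $d$ from $\{\pm\frac14\}$. Each row of $A_n$ splits at
the diagonal into two pieces. Each piece is a $\zeta$-integral of pure waves
restricted to an interval, with frequencies within $\delta$ of $\pm\frac14$.
Summing a geometric series shows that the image of such a wave under $Q_d$ has
squared norm at most $C/d$. Since $H$ is Gaussian, it follows that
\begin{equation}\label{p1}
\|HQ_d\|_\hs=\cO(d^{-1/2})\,.
\end{equation}
The real projection $1-Q_{2\delta}$ has rank at most $C\delta n$, and
$\Var(\bx^TH\bx)\le2\|f\|_\infty/n\le C\delta^{-2}/n$ for real unit vectors $\bx$.
A union bound over a net in the range of this projection, together with
\eqref{p1}, gives
\begin{equation}\label{p2}
\|H\|=\cO(\delta^{-1/2})\,.
\end{equation}

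Let $P_\pm:=\one_{\pm(0,1/2)}(V)$ and $P'_\pm:=\one_{\pm[1/8,3/8]}(V)$. We claim
that
\begin{equation}\label{p3}
\|P'_\pm H(1-P_\pm)\|_\tr=\cO(1)\,.
\end{equation}
We have $A_n=\int A\,d\zeta$, where $A=A(x,y)$ has entries
$\chi_{j\wedge k}(x)\chi_{-(j\vee k)}(y)$. These satisfy
$A_{jk}=\chi_1(x-y)A_{j-1,k-1}$ for $j,k\ge2$. So
\[
A-\chi_1(x-y)VAV^{-1}=e_1{\bf b}^T+{\bf b}e_1^T\,,
\]
where $e_1$ is the first coordinate vector, and the entries of
${\bf b}={\bf b}(x,y)$ have modulus at most $2$.

In the Fourier basis, the left hand side is obtained by multiplying the
$(\theta,\theta')$ entry of $A$ by $1-\chi_1(x-y+\theta-\theta')$. On the support
of $f$, and for the entries which occur in \eqref{p3}, the argument is at distance
at least $1/16$ from $0$. Fix a smooth function $\psi$ on $\bbt$ which equals
$1/(1-\chi_1)$ at such points. Then
\[
P'_\pm A_n(1-P_\pm)=\sum_{l\in\bbz}\hat\psi(l)\,P'_\pm V^l
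\bigl(e_1{\bf b}_l^T+{\bf b}_le_1^T\bigr)V^{-l}(1-P_\pm)\,,
\]
where ${\bf b}_l:=\int\chi_l(x-y){\bf b}\,d\zeta$. Since
$\|{\bf b}_l\|=\cO(\sqrt n)$, this proves \eqref{p3}.

Put $\tilde H:=P_+HP_++P_-HP_-$. The two summands are complex conjugates with
orthogonal ranges, so the non-zero eigenvalues of $\tilde H$ have even
multiplicity. Let $K:=H-\tilde H$ and $Q:=Q_{1/8}=1-P'_+-P'_-$. Since
$P'_\pm K=P'_\pm H(1-P_\pm)$, we have $\|K-QKQ\|_\tr=\cO(1)$ by \eqref{p3}. By
\eqref{p1}, the matrices $QKQ$, $HQ$ and $\tilde HQ$ have Hilbert--Schmidt norm
$\cO(1)$. Now
\[
H^3-\tilde H^3=H^2K+HK\tilde H+K\tilde H^2\,,
\]
and when $K$ is replaced by $QKQ$, each term contains two of these three
matrices as factors. With \eqref{p2}, this gives
$\E\|H^3-\tilde H^3\|_\tr\le C/\delta$.

Let $\tilde N_n$ be defined for $\tilde H$ as $N_n$ was for $H$. Lidskii's
inequality for the ordered eigenvalues gives
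\[
\int3x^2|N_n(x)-\tilde N_n(x)|\,dx=\sum_j|\lambda_j(H)^3-\lambda_j(\tilde H)^3|
\le\|H^3-\tilde H^3\|_\tr\,.
\]
Since $\tilde N_n(x)$ is even for $x\ne0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.pair}]
Rescale \eqref{qve} on the two arcs of radius $\delta$ about $\pm\frac14$. With
Lemma \ref{l.bulk}, this shows that $\cB=\delta^{-1/2}\cB_*$ up to a null set,
where $\cB_*$ is a bounded set of positive measure which does not depend on
$\delta$. Let $I:=\{|x|>\vep|\cB|/4\}$. By Lemma \ref{l.par},
$\int_Ip_n\le C\vep^{-2}$.

Call $E$ \emph{good for $n$} if the average of $p_n\one_I$ over every interval
$[E,E']$ is at most $\vep/2$. By the Hardy--Littlewood maximal inequality, the
energies which are not good for $n$ have measure at most $C\vep^{-3}$. For small
$\delta$ this is at most $\vep|\cB|/4$. Let $\cB'$ be the set of $E\in\cB\cap I$
which are good for both $n$ and $n+1$, for infinitely many $n$. Then
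$|\cB'|\ge(1-\vep)|\cB|$ by Fatou's lemma.

Fix $E\in\cB'$, and choose a sequence of such $n$ along which $\Xi_n$ and
$\Xi_{n+1}$ converge in law. The number of points of $\Xi_n$ between $x$ and $x'$
can be odd only if $N_n(E+x/n)$ or $N_n(E+x'/n)$ is odd, and likewise for $n+1$.
So both limits satisfy (a).

Suppose that neither limit satisfies (b). Let $G$ be the resolvent of
$A_{n+1}/\sqrt{n+1}$, and consider the minor of this matrix obtained by deleting
the first row and column. The minor has the law of $A_n/\sqrt{n+1}$, so its
rescaled eigenvalues converge to a translate of the limit of $\Xi_n$. Let
$\vartheta(x)$ be the number of eigenvalues of the matrix in $(-\infty,x]$, minus
that of the minor. By interlacing, $\vartheta$ takes the values $0$ and $1$. By
Cramer's rule,
\[
\arg G_{11}(z)=\int\vartheta(x)\Im\frac1{x-z}\,dx\,.
\]
The value of $\vartheta$ is determined by the parities of the two counting
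functions. Since all multiplicities in both limits are even,
\[
\Pp\bigl(\vartheta(E+x/n)\ne\vartheta(E+x'/n)\bigr)\to0
\]
for almost all $x,x'$. So for $z=E+iL/n$ with $L$ fixed, the distance from
$\arg G_{11}(z)$ to $\{0,\pi\}$ tends to zero in probability. As $G_{11}=\cO(1)$,
we get $\E\Im G_{11}(z)\to0$.

On the other hand, let $a:=E+Sm(E)$, and let ${\bf v}:=-T(a)^{-1}e_1$ in dimension
$n+1$. By \eqref{iso},
\[
\E\Im G_{11}(z)\ge\Im{\bf v}_1-CL^{-1/4}-o(1)\,.
\]
The functions $\psi_n:=\sum_j{\bf v}_j\chi_{j-1}$ are bounded in the Hardy space
$H^2(\bbt)$ by Lemma \ref{l.stab}(b). They satisfy $\int a\psi_n=-1$ and
$\Im{\bf v}_1=\int|\psi_n|^2\Im a$. Any weak limit point $\psi$ is thus a non-zero
element of $H^2(\bbt)$, and so it is non-zero almost everywhere. Since
$\Im a\ge0$, with strict inequality on $\Omega_1$, weak lower semicontinuity gives
$\liminf\Im{\bf v}_1>0$. For large $L$ this is a contradiction. So one of the two
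limits satisfies both (a) and (b).

For the last assertion, let $N$ be the number of points in an interval of length
$\ell$, for one of the four classical processes with intensity one. We check that
$\E(-1)^N\to0$ as $\ell\to\infty$. This is clear for the Poisson process. If $N$ is
a sum of independent Bernoulli variables, then $|\E(-1)^N|\le e^{-2\Var N}$. This
covers $\Sine_2$. It also covers the counts $N_\pm$ of the determinantal processes
given by the even and odd parts of the sine kernel on $[-\ell/2,\ell/2]$, whose
variances diverge as well.

By \citet[Chapter 20]{Meh}, the law of $N$ for $\Sine_4$ is the average of the
laws of $N_+$ and $N_-$ at length $2\ell$. For $\Sine_1$, the same reference shows
that $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ have the laws of $N_+$ and $N_-$.
Hence in that case
\[
\Pp(N\text{ is odd})=\E N_+-\E N_-
=\int_{-\ell/2}^{\ell/2}\frac{\sin2\pi x}{2\pi x}\,dx\longrightarrow\frac12\,.
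\]
Now consider $\sum k_i\Xi^i$. If some $k_i$ is odd, then by independence the
average in (a) tends to $1/2$ as $\ell\to\infty$, so (a) fails. If every $k_i$ is
even, then (b) fails.
\end{proof}

\end{document}
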